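# Exact Efficiency Bounds and Their Phase Transitions for High-Dimensional Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately eigenvalues, eigenvectors and other spectral functionals of a covariance matrix can be estimated when the dimension is proportional to the sample size $n$. The only assumption on the law of the data is that its one-dimensional marginals have bounded moments. The classical efficiency bound $V_1$ is the first term of a series $V_1+V_2+\cdots$, where $V_j$ is the variance of the influence function of order $j$. We prove that on a $\chi^2$-ball of radius $n^{-1/(2J)}\ll\varepsilon\ll n^{-1/(2J+2)}$ around any such law, the optimal error is Gaussian with variance $(V_1+\cdots+V_J)/n$. When an explicit operator has norm less than one, the series converges and a single estimator attains its sum. For a population spike this gives the shortest possible confidence interval, and the exact point at which root-$n$ inference becomes impossible. The bounds apply to every procedure, including every multiplier bootstrap. At a Gaussian law they hold even if Gaussianity is known, which answers a question of Koltchinskii, Löffler and Nickl in the proportional regime.

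## 1 Introduction

Confidence intervals for population eigenvalues are a basic output of principal component analysis, and the bootstrap is a common way to obtain them. When the dimension $p$ is comparable to $n$, ordinary resampling fails unless the eigenvalue is very large [1]. Xie [2] recently showed that, for data with independent components, suitable multipliers recover the bias and variance of the sample spikes once the population spikes are much larger than $n^{1/4}$. The resulting intervals have the same length as in fixed dimension. These results do not tell us which restrictions come from the method and which from the problem.

*How short can a confidence interval for a spectral parameter be when $p$ is proportional to $n$? How weak can a spike be before no procedure, bootstrap or otherwise, gives intervals of length $\mathrm O(n^{-1/2})$?*

The classical answer is the Hájek–Le Cam bound [3], the variance $V_1$ of the influence function. It is valid in every dimension, but it does not see the dimension. For a Gaussian spike $\sigma$ above an identity bulk it equals $2\sigma^2$, even below the detection threshold. The usual bias-corrected estimator instead has variance $2\sigma^2/(1-\rho)$, where $\rho=p/(n(\sigma-1)^2)$. In this paper we find the bound that replaces $V_1$, for general laws and general spectral functionals, and we show that it is sharp.

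### 1.1 Summary of related results

For independent components, the phase transition and fluctuations of sample spikes are well understood [4, 5, 6]. Bootstrap methods for large spikes or for the spectral edge appear in [2, 7, 8]. These works analyze particular statistics and give no lower bound on the variance of other estimators.

Koltchinskii, Löffler and Nickl [9] proved that $V_1$ is attainable for linear functionals of eigenvectors of Gaussian data with effective rank $\mathrm o(n)$. Their Remark 3.1 asks what happens beyond that range. It suggests that the variance becomes larger and that new lower bound techniques may be needed. The higher-order debiasing methods of [10, 11] treat non-Gaussian data, and their normal limits also concern dimensions for which $V_1$ is the variance. Exact risks in proportional dimension are known in special problems such as least squares [12].

Higher-order scores go back to Bhattacharyya's bound for unbiased estimators [13]. Robins and coauthors developed higher-order influence functions and minimax rates [14, 15], and [16] studies minimax rates on balls around a pilot estimate. To our knowledge, the sum of the variances of all orders has not been established as an exact minimax constant at a general law.

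Our proof borrows random low-rank alternatives from [17], moment matching from [18], and the use of the whole law of the score from Klaassen's spread inequality [19]. The matching estimator is built from the unbiased estimators of matrix powers discussed in [20]. Its analysis is related to the self-avoiding walk estimates of [21].

### 1.2 An overview of the results

Our main result is Theorem 3.1. Suppose that the law of the data is known up to $\chi^2$-distance $\varepsilon$. The optimal asymptotic variance then undergoes infinitely many phase transitions:

| Radius | Optimal variance |
|---|---|
| $n^{-1/2}\ll\varepsilon\ll n^{-1/4}$ | $V_1$ |
| $n^{-1/4}\ll\varepsilon\ll n^{-1/6}$ | $V_1+V_2$ |
| $n^{-1/(2J)}\ll\varepsilon\ll n^{-1/(2J+2)}$ | $V_1+\cdots+V_J$ |

In fixed dimension $V_j\to0$ for $j\ge2$, so the transitions are invisible. In proportional dimension all the terms are typically of order one, and a statistician without prior knowledge must pay for each of them. Theorem 3.3 shows that nothing more has to be paid when an explicit operator is a contraction. Section 4 evaluates the series for spikes, eigenvectors and precision matrices.

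Section 2 describes the model and Section 5 explains the argument. Complete proofs are in the appendices.

**Conventions.** Constants $C,c>0$ do not depend on $n$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm under $P$ or its powers. The relation $a_n\ll b_n$ means $a_n/b_n\to0$. We put $(n)_j=n!/(n-j)!$, and $N$ is a standard normal variable. A sequence $\varepsilon_n\to0$ is *slow* if $n^c\varepsilon_n\to\infty$ for every $c>0$.

## 2 The model and basic assumptions

We observe independent vectors $s_1,\dots,s_n\in\mathbb R^p$ with common law $P=P_n$. Let $\Sigma=\Sigma(P)=\mathbb E\,ss^\top$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_p$. This is the covariance matrix when $P$ is centered.

**Assumption 2.1.** There are constants $\tau\in(0,1)$ and $C_q$ such that $p\le n/\tau$ and $\sup_{|u|=1}\mathbb E|u^\top s|^q\le C_q$ for every $q\in\mathbb N$.

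The coordinates may be dependent, and quadratic forms need not concentrate.

**Assumption 2.2.** The set $\Omega\subset\mathbb C$ is a fixed finite union of disjoint closed Jordan domains, each with smooth boundary and symmetric about the real axis. The spectrum of $\Sigma$ lies in $\Omega$, at distance at least $\tau$ from $\Gamma=\partial\Omega$. The target is $\theta=G(\theta_1,\dots,\theta_m)$, where $G$ is fixed and has bounded first and second derivatives. Each $\theta_i$ is a *basic functional* of one of two types.

- (a) $a^\top f(\Sigma)b$, where $a,b\in\mathbb R^p$ have norm at most one, and $f$ is a fixed function, holomorphic near $\Omega$ and real on the real axis.
- (b) $\operatorname{tr}f(\Sigma)$, where $f(z)=z$ near one component of $\Omega$ and $f=0$ near the others. That component contains exactly one eigenvalue of $\Sigma$, counted with multiplicity.

This covers isolated eigenvalues, linear functionals of their eigenvectors, and entries of spectral projections or of a bounded precision matrix.

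For a basic functional, write
$$\theta(\Sigma+E)=\theta(\Sigma)+\sum_{j\ge1}\theta^{(j)}(E,\dots,E),$$
where $\theta^{(j)}$ is symmetric and $j$-linear. Define
$$H_j=n^{1/2-j}\sum_{i_1,\dots,i_j\ \mathrm{distinct}}\theta^{(j)}\big(s_{i_1}s_{i_1}^\top-\Sigma,\dots,s_{i_j}s_{i_j}^\top-\Sigma\big),\qquad V_j=\mathbb EH_j^2. \tag{2.1}$$
For a general target, put $H_j=\sum_i\partial_iG\cdot H_j(\theta_i)$, with the derivatives evaluated at $\Sigma$, and again $V_j=\mathbb EH_j^2$. Thus $V_1$ is the classical nonparametric efficiency bound.

We measure accuracy by the best guaranteed coverage of an interval of half-length $t/\sqrt n$. Put
$$\mathcal B(P,\varepsilon)=\{P'\ll P:\ \|\mathrm dP'/\mathrm dP-1\|_2\le\varepsilon\},$$
$$\mathsf C_n(\varepsilon,t)=\sup_T\inf_{P'\in\mathcal B(P,\varepsilon)}\mathbb P_{P'}\big(\sqrt n\,|T-\theta(P')|\le t\big),\qquad \mathsf N(V,t)=\mathbb P\big(\sqrt V|N|\le t\big).$$
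The supremum runs over all estimators. They may be randomized and may depend on $P$ and $\varepsilon$. If $P$ is Gaussian, $\mathsf C_n^{\rm G}\ge\mathsf C_n$ denotes the same quantity with $P'$ restricted to centered Gaussian laws.

Finally, for a complex symmetric matrix $B$, let $\mathcal T_B$ be the integral operator on $L^2(P)$ with kernel $|s^\top Bs'|^2/n$. We write
$$\rho(B)=\|\mathcal T_B\|,\qquad R(z)=(z-\Sigma)^{-1}.$$

## 3 Efficiency theory meets proportional dimension

### 3.1 The impact of the radius

**Theorem 3.1 (Lower bound and phase transitions).** *Suppose Assumptions 2.1 and 2.2 hold. Fix $J\ge1$ and $t>0$, and let $\varepsilon_n\to0$.*

1. *If $\varepsilon_n\gg n^{-1/(2J)}$, then*
$$\mathsf C_n(\varepsilon_n,t)\le\mathsf N(V_1+\dots+V_J,\,t)+\mathrm o(1).$$
2. *If $n^{-1/(2J)}\ll\varepsilon_n\ll n^{-1/(2J+2)}$, then*
$$\mathsf C_n(\varepsilon_n,t)=\mathsf N(V_1+\dots+V_J,\,t)+\mathrm o(1).$$
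3. *If $P=\mathcal N(0,\Sigma)$ with $\Sigma$ invertible, both statements also hold for $\mathsf C_n^{\rm G}$.*

**Remark 3.2.** First, the estimators need not be unbiased or regular, and no threshold condition is imposed on $P$. Part (1) applies to every model that contains the ball.

Second, the prior in the proof does not depend on $t$. Integrating in $t$ shows that the minimax mean squared error is at least $(V_1+\dots+V_J-\mathrm o(1))/n$.

Third, the alternatives have even densities with respect to $P$. If $P$ is symmetric, they are symmetric and hence centered.

### 3.2 The sum of the series is attained

Let $k=\lfloor(\log n)^2\rfloor$. By the Bernstein–Walsh theorem [22, Theorem 6.3.1], a function holomorphic near a compact set with connected complement is approximated on that set by polynomials at a geometric rate. Hence each $f$ in Assumption 2.2 has a real polynomial approximant $f_k$ of degree at most $k$ with
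$$\sup_\Omega|f-f_k|\le Ce^{-ck}. \tag{3.1}$$
Define $\widehat\theta_i$ by replacing $f$ with $f_k$, and each power $\Sigma^d$ with
$$\frac1{(n)_d}\sum_{i_1,\dots,i_d\ \mathrm{distinct}}s_{i_1}s_{i_1}^\top\cdots s_{i_d}s_{i_d}^\top.$$
Put $\widehat\theta=G(\widehat\theta_1,\dots,\widehat\theta_m)$. This estimator uses no knowledge of $P$ beyond the set $\Omega$.

**Theorem 3.3 (The efficiency bound).** *Suppose Assumptions 2.1 and 2.2 hold and*
$$\sup_{z\in\Gamma}\rho(R(z))\le1-\tau. \tag{3.2}$$
*Then $V_j\le C(1-\tau/2)^j$ for $j\le k$. With $V=\sum_{j\le k}V_j$, the bounded Lipschitz distance between the law of $\sqrt n(\widehat\theta-\theta)$ and $\mathcal N(0,V)$ tends to zero. For every slow $\varepsilon_n$ and every $t>0$,*
$$\mathsf C_n(\varepsilon_n,t)=\mathsf N(V,t)+\mathrm o(1), \tag{3.3}$$
*and $\widehat\theta$ attains this value.*

When (3.3) holds we call $V$ the *efficiency bound*. We say that *root-$n$ inference is impossible* if $\mathsf C_n(\varepsilon_n,t)\to0$ for every slow $\varepsilon_n$ and every $t$. For Gaussian $P$, part (3) of Theorem 3.1 gives (3.3) and all the results below for $\mathsf C_n^{\rm G}$ as well.

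**Remark 3.4.** The role of $\widehat\theta$ is to prove sharpness. We do not address its fast computation, the estimation of $V$, or the boundary radii $\varepsilon_n\asymp n^{-1/(2J)}$.

## 4 Efficiency theory meets the spiked covariance matrix model

Fix $r<p$ and suppose that $\sigma=\sigma_r$ is at distance at least $\tau$ from every other eigenvalue. Let $v$ be its unit eigenvector. Let $R$ be the inverse of $\sigma-\Sigma$ on $v^\perp$, with $Rv=0$. Put
$$\mathcal T=\mathcal T_R,\qquad\rho=\|\mathcal T\|,\qquad\alpha(s)=(v^\top s)^2.$$

**Theorem 4.1 (Spikes of a general law).** *Suppose Assumption 2.1 holds and the target is $\sigma_r$.*

1. *If $\limsup\rho<1$, the efficiency bound is*
$$V=\operatorname{Var}\alpha+2\big\langle\alpha,\mathcal T(I-\mathcal T)^{-1}\alpha\big\rangle_{L^2(P)}.$$
2. *If $\liminf\rho\ge1$ and $\lim_{\eta\downarrow0}\limsup_n\mathbb P(|v^\top s|\le\eta)=0$, root-$n$ inference is impossible.*

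The bounds become explicit in the model studied in [2],
$$s=\xi\,\Sigma^{1/2}x. \tag{4.1}$$
Here $x$ has i.i.d. centered entries of variance one, $\xi$ is an independent scalar with $\mathbb E\xi^2=1$, all their moments are bounded, and $\|\Sigma\|\le1/\tau$. Put
$$\kappa=\mathbb E\xi^4,\qquad\rho_d=\frac\kappa n\sum_{i\ne r}\frac{\sigma_i^2}{(\sigma-\sigma_i)^d}.$$

**Corollary 4.2.** *Assume (4.1), and in parts (2) and (3) assume $\Sigma\succeq\tau I$.*

1. *For the target $\sigma$, if $\limsup\rho_2<1$, the efficiency bound is*
$$V_1+2\kappa\sigma^2\frac{\rho_2}{1-\rho_2}.$$
2. *For the target $u^\top v$, with $|u|=1$ and the sign fixed by a unit vector $b$ with $b^\top v\ge\tau$, under the same condition it is*
$$V_1+\kappa\sigma\,u^\top R\Sigma Ru\,\frac{\rho_2}{1-\rho_2}+\frac{\kappa\sigma^2(u^\top v)^2}{2}\left[\frac{\rho_4}{(1-\rho_2)^2}+\frac{2\rho_3^2}{(1-\rho_2)^3}\right].$$
3. *For the target $a^\top\Sigma^{-1}b$ with $|a|=|b|=1$, no spike is needed. If $\limsup\kappa p/n<1$, the bound is*
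$$V_1+\kappa\big[(a^\top\Sigma^{-1}a)(b^\top\Sigma^{-1}b)+(a^\top\Sigma^{-1}b)^2\big]\frac{\kappa p/n}{1-\kappa p/n}.$$

*Root-$n$ inference is impossible in (1) and (2) if $\liminf\rho_2\ge1$, and in (3) if $\liminf\kappa p/n\ge1$.*

**Remark 4.3.** In part (1), $V_1/\sigma^2$ is the variance $\mathsf V^{\mathtt{Unc}}$ of [2, Section 4]. It reduces to $\mathsf V^{\mathtt S}$ when $\xi=1$. If the leading spike diverges over a bounded bulk, rescaling it to one gives $\rho_2\to0$. The first-order variance is then optimal and attainable, however slowly the spike diverges. Thus $n^{1/4}$ is not an information-theoretic threshold.

For bounded spikes, no choice of multipliers or centering makes intervals of that length valid. Take Gaussian data with $p=n/2$ and $\Sigma=\operatorname{diag}(2,1,\dots,1)$. Then $V_1=8$ and $V=16$. Every interval of half-length $1.96\sqrt{V_1/n}$ has asymptotic coverage below $84\%$ at some nearby Gaussian law.

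**Remark 4.4.** For Gaussian data, $V_1=\sigma u^\top R\Sigma Ru$ in part (2) is the variance of [9]. When $p\asymp n$, the additional terms are bounded away from zero. This answers [9, Remark 3.1] for leading eigenvectors of matrices with spectrum in $[\tau,1/\tau]$: the classical variance cannot be attained, and part (2) gives the optimal one.

## 5 Strategies of the proof

A Cramér–Rao argument needs a one-parameter family whose score is $H_1+\dots+H_J$. Families of product measures only have scores of order one. A statistic of order $j$ appears when a product measure is differentiated $j$ times, but that derivative is not a direction in which the parameter can move.

We therefore move a prior. We tilt $P$ by a random quadratic form $s^\top\Delta s$ built from a few Gaussian vectors. Gaussian integration by parts turns one derivative in a parameter of the prior into derivatives of orders $2,3,\dots$ in $\Delta$. If $\Delta$ has size $\delta$, the term of order $j$ has weight $\sqrt n\,\delta^j$, and its direction no longer depends on the Gaussian vectors. A Vandermonde system then lets us prescribe the first $J$ terms. This is possible when $\sqrt n\,\delta^J\to\infty$, which explains the critical radii.

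The resulting identity is evaluated under each tilted law separately. We never compute the likelihood ratio of the mixture, and we do not need it to be contiguous to $P^{\otimes n}$. A central limit theorem for the score and a convexity inequality give the sharp coverage bound.

## Appendix A. Some preliminary results

### A.1 Paths

Conditioning on $s'$ and using Minkowski's inequality, Assumption 2.1 gives
$$\|s^\top Bs'\|_q\le C\|B\|_F\le C\sqrt n\,\|B\| \tag{A.1}$$
for independent $s,s'$ and each fixed $q$. A *path* of length $j$ is a kernel
$$h(s_1,\dots,s_j)=(u^\top s_1)\prod_{i=1}^{j-1}\frac{s_i^\top B_is_{i+1}}{\sqrt n}\;(s_j^\top u'),$$
where the complex vectors $u,u'$ and the complex symmetric matrices $B_i$ have norm $\mathrm O(1)$. If every $B_i$ equals $B$, we write $[u,B,u']_j$. A *path mixture* is an integral of paths of one length, with uniformly bounded parameters, against a complex measure of total variation $\mathrm O(1)$. For fixed $j$, all its moments are bounded.

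Let $\mathbb E_i$ integrate the $i$th variable, and put $\Pi=\Pi_P=\prod_i(1-\mathbb E_i)$. Define
$$U(h)=U_P(h)=n^{-j/2}\sum_I(\Pi h)(s_I),$$
where $I$ runs over ordered $j$-tuples of distinct indices. Statistics of different lengths are orthogonal. If $\operatorname{Sym}$ denotes symmetrization, then $U(h)=U(\operatorname{Sym}h)$ and
$$\mathbb E[U(h)U(\tilde h)]=\frac{(n)_j}{n^j}\,j!\,\mathbb E[\Pi h\cdot\operatorname{Sym}\tilde h]. \tag{A.2}$$

We claim that $H_j=U(h_j)$ for a real path mixture
$$h_j=\int[u_\omega,B_\omega,u'_\omega]_j\,\mu(\mathrm d\omega). \tag{A.3}$$
Here $\mu$ and the parameters do not depend on $j$. Each $B_\omega$ is $R(z)$ for some $z\in\Gamma$, up to a bounded matrix of rank one.

For type (a), the resolvent expansion gives
$$h_j=\frac1{2\pi\mathrm i}\oint_\Gamma f(z)\,[R(z)a,R(z),R(z)b]_j\,\mathrm dz.$$
For type (b), let $\Gamma_0$ bound the component containing the eigenvalue $\sigma$, and let $v$ be its eigenvector. Integration by parts in $z$ gives
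$$\theta^{(j)}(E,\dots,E)=\frac1{2\pi\mathrm i}\oint_{\Gamma_0}\frac1j\operatorname{tr}(R(z)E)^j\,\mathrm dz.$$
Put $R_x(z)=R(z)-(1-x)vv^\top/(z-\sigma)$. The same integral with $R_0$ vanishes, because $R_0$ is holomorphic inside $\Gamma_0$. Differentiating in $x$ therefore yields
$$h_j=\int_0^1\frac1{2\pi\mathrm i}\oint_{\Gamma_0}\frac{[v,R_x(z),v]_j}{z-\sigma}\,\mathrm dz\,\mathrm dx. \tag{A.4}$$
In both cases $\operatorname{Sym}h_j=n^{(1-j)/2}\theta^{(j)}(s_1s_1^\top,\dots,s_js_j^\top)$. General targets follow by linearity.

These formulas also show that changing $\Sigma$ by $\mathrm O(\varepsilon)$ in norm changes $h_j$ by $\mathrm O(\varepsilon)$ in each $L^q$, for fixed $j$.

**Lemma A.1 (Stability).** *Let $P'\in\mathcal B(P,\varepsilon)$ with $\varepsilon\le1$.*

1. *$P'$ satisfies Assumption 2.1 with uniform constants, and $\|\Sigma(P')-\Sigma\|\le C\varepsilon$.*
2. *For a path mixture of fixed length, $\|\Pi_{P'}h-\Pi_Ph\|_q\le C\varepsilon$ and $\mathbb E_{P'}|U_{P'}(h)|^2=\mathbb E_P|U_P(h)|^2+\mathrm O(\varepsilon)$.*
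3. *If $\|B\|\le C$, then $|\rho_{P'}(B)-\rho_P(B)|\le C\sqrt\varepsilon$. Moreover,*
$$\big|\sqrt{\rho(B)}-\sqrt{\rho(B')}\big|\le C\|B-B'\|_F/\sqrt n. \tag{A.5}$$

*Proof.* Let $L=\mathrm dP'/\mathrm dP$. For fixed $j$ we have $\|L^{\otimes j}-1\|_2\le C\varepsilon$. Integration of one variable against $(L-1)\,\mathrm dP$ has norm at most $\varepsilon$ on $L^q$ for $q\ge2$. Parts (1) and (2) follow from Cauchy–Schwarz.

The operator with kernel $K$ on $L^2(P')$ has the same norm as the operator with kernel $K\sqrt{L\otimes L}$ on $L^2(P)$. Since $(\sqrt y-1)^4\le(y-1)^2$, the Hilbert–Schmidt distance from this kernel to $K$ is at most $C\|K\|_4\sqrt\varepsilon$.

Finally, the kernel of $\mathcal T_B$ is symmetric and nonnegative, so
$$\rho(B)=\sup_{\zeta\ge0,\ \|\zeta\|_2=1}n^{-1}\,\mathbb E\big[\zeta(s)\zeta(s')|s^\top Bs'|^2\big]. \tag{A.6}$$
Thus $\sqrt\rho$ is a seminorm. By (A.1) it is at most $C\|B\|_F/\sqrt n$. ∎

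### A.2 Second moments and asymptotic normality

**Lemma A.2.**

1. *Fix $\varrho\in[1/2,1]$. If $h$ is a path of length $j\le(\log n)^2$ whose matrices satisfy $\rho(B_i)\le\varrho$, then $\mathbb E|U(h)|^2\le C\varrho^j$, with $C$ independent of $j$.*
2. *For paths of fixed length $j\ge2$, we have $\|h-\Pi h\|_q=\mathrm O(n^{-1/2})$ and*
$$\mathbb E[U(h)U(\tilde h)]=\mathbb E\big[h(s_1,\dots,s_j)\{\tilde h(s_1,\dots,s_j)+\tilde h(s_j,\dots,s_1)\}\big]+\mathrm o(1).$$

*Proof.* For a permutation $\pi$, put
$$M(\pi)=\mathbb E\big[h(s_1,\dots,s_j)\,\tilde h(s_{\pi(1)},\dots,s_{\pi(j)})\big].$$
Draw both paths on $\{1,\dots,j\}$. Call an edge *double* if it lies on both, and *single* otherwise. Suppose that each path has $d$ single edges, and that $\varrho\in[1/2,C]$ bounds $\rho$ for all the edge matrices. We show that
$$|M(\pi)|\le C^{d+1}\varrho^{\,j}n^{-d/25}. \tag{A.7}$$

Each variable enters exactly four factors, linearly in each. The double edges divide the vertices into $d+1$ segments. Call the endpoints of the segments *special*. There are at most $2(d+1)$ of them, and single edges and end vectors involve only special vertices.

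Degrees are at most four. A greedy choice therefore gives at least $2d/25$ single edges such that no endpoint of one equals, or is adjacent to, an endpoint of another. Condition on all variables except these endpoints. The conditional expectation factorizes over the chosen edges, and each contributes
$$n^{-1/2}\,\mathbb E[F(s)s]^\top B\,\mathbb E[F'(s)s],$$
where $F$ and $F'$ are products of three linear forms. By Hölder's inequality, this is at most $Cn^{-1/2}$ times the norms of the six coefficient vectors. Each norm is at most $C$, or at most $C\varpi(s_i)$ if it comes from a neighbor $i$. Here $\varpi(s)=1+|s|/\sqrt n$ has bounded moments.

Now take absolute values and integrate the other special variables. We use Finner's inequality [23]: if each of several independent variables enters at most four of the functions $F_e$, then $\mathbb E\prod|F_e|\le\prod\|F_e\|_4$. There are $\mathrm O(d+1)$ factors. Each has conditional $L^4$ norm at most $C$, or at most $C\varpi(s_i)$ if it is an edge to a nonspecial vertex $i$.

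What remains factorizes over the segments. A segment with $l\ge1$ interior vertices contributes $\langle\varpi^2,T_1\cdots T_{l-1}\varpi^2\rangle$, where each $T_i$ has a kernel of the form
$$\frac{|s^\top Bs'|\,|s^\top\tilde Bs'|}{n}\le\frac{|s^\top Bs'|^2+|s^\top\tilde Bs'|^2}{2n}.$$
Its contribution is therefore at most $C\varrho^{\,l-1}$. The exponents sum to a number between $j-3(d+1)$ and $j$, which proves (A.7).

A permutation is determined by the $d$ broken edges and by the order and orientations of the segments. So at most $2(2j^2)^d$ permutations have a given $d$. Take $\tilde h=\bar h$. Since $\Pi$ is an orthogonal projection commuting with $\operatorname{Sym}$,
$$\mathbb E|U(h)|^2\le j!\,\|\operatorname{Sym}h\|_2^2=\sum_\pi M(\pi)\le C\varrho^j\sum_{d\ge0}(Cj^2n^{-1/25})^d.$$
This proves (1) for large $n$.

For (2), integrating an interior variable of $h$ produces a factor $s_{i-1}^\top B_{i-1}\Sigma B_is_{i+1}/n$. Integrating an end variable produces a factor such as $u^\top\Sigma B_1s_2/\sqrt n$. Both are $\mathrm O(n^{-1/2})$ in every $L^q$, which bounds $h-\Pi h$. Now use (A.2) and (A.7). Only the identity and the reversal have $d=0$. ∎

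The next lemma is a central limit theorem of de Jong's type [24]. We prove it directly.

**Lemma A.3.** *Fix $J$ and let $F=\sum_{j\le J}U(g_j)$, where $g_j$ is a real path mixture of length $j$. If $\mathbb EF^2\to I$, then $F$ converges to $\mathcal N(0,I)$ in law and in all moments.*

*Proof.* Expand $\mathbb EF^q$ over paths and tuples $I_1,\dots,I_q$, with weight $n^{-\sum|I_a|/2}$. Each expectation is bounded. It vanishes if some index occurs only once. The remaining configurations in which an index occurs at least three times contribute $\mathrm O(n^{-1/2})$.

Suppose then that each index occurs exactly twice. By Lemma A.2(2), we may drop $\Pi$ from paths of length at least two. If an edge belongs to only one path, integrate its two endpoints first. As above, this gives a factor $n^{-1/2}$, because $|\mathbb E[\zeta(s)s]|\le C\|\zeta\|_2$.

Otherwise every edge is shared. Since no vertex lies on three paths, two paths that share an edge share all their edges. The paths of length one must then be paired with each other. Up to $\mathrm o(1)$, the only contributions thus come from tuples that are paired, with equal index sets within each pair and disjoint sets across pairs. They give $(q-1)!!\,(\mathbb EF^2)^{q/2}+\mathrm o(1)$ for even $q$, and nothing for odd $q$. ∎

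These lemmas hold along every sequence of laws satisfying Assumption 2.1 with given constants. By passing to subsequences, they hold uniformly over such laws.

## Appendix B. Proof of the lower bound

We prove part (1) of Theorem 3.1 and its Gaussian version together. Choose $\delta=\delta_n$ with
$$\delta\ll\varepsilon_n,\qquad\sqrt n\,\delta^J\to\infty. \tag{B.1}$$

### B.1 The alternatives

Let $\Delta\succeq0$ satisfy $\operatorname{tr}\Delta=\mathrm O(\delta)$. Define
$$\mathrm dP_\Delta=L_\Delta\,\mathrm dP,\qquad L_\Delta(s)=1+s^\top\Delta s-\operatorname{tr}\Sigma\Delta.$$
Then $L_\Delta\ge1-C\delta$ and $\|L_\Delta-1\|_q\le C\delta$.

In the Gaussian version, take instead $P_\Delta=\mathcal N(0,\Sigma+2\Sigma\Delta\Sigma)$. Then
$$\|\mathrm dP_\Delta/\mathrm dP-1\|_2^2=\det(I-4(\Sigma\Delta)^2)^{-1/2}-1=\mathrm O(\delta^2).$$
In both versions $P_\Delta\in\mathcal B(P,C\delta)\subset\mathcal B(P,\varepsilon_n)$, and
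$$\Sigma_\Delta:=\Sigma(P_\Delta)=\Sigma+\mathcal K\Delta,\qquad\mathcal KA:=\mathbb E_P\big[(s^\top As-\operatorname{tr}\Sigma A)\,ss^\top\big].$$
Also, $\|\mathcal KA\|$ is at most $C$ times the nuclear norm of $A$.

Let $\mathbf D_{ab}$ be the derivative with respect to $\Delta$ in the direction $(e_ae_b^\top+e_be_a^\top)/2$. Thus $\mathbf D$ is a symmetric matrix of commuting operators. To a path $h$ we associate
$$\mathcal D_h=n^{1/2-j}\,u^\top\mathbf DB_1\mathbf D\cdots B_{j-1}\mathbf D\,u',$$
and we extend the definition linearly. In other words, $\mathcal D_h$ is obtained from $n^{-j/2}h$ by replacing each $s_is_i^\top$ with $\mathbf D$.

**Lemma B.1.** *Let $h$ be a real path of fixed length $j$. Uniformly over $\Delta$ as above and over statistics $|\varphi|\le1$,*
$$\mathcal D_h\,\mathbb E_{P_\Delta}\varphi=\mathbb E_{P_\Delta}[\varphi\,U_{P_\Delta}(h)]+\mathrm o(1). \tag{B.2}$$
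*For a basic functional,*
$$\sqrt n\,\mathcal D_h\,\theta(\Sigma_\Delta)=\mathbb E_P[U(h)H_j]+\mathrm o(1). \tag{B.3}$$

*Proof.* Each factor of $\prod_iL_\Delta(s_i)$ is affine in $\Delta$, so different derivatives must act on different factors. Hence the left side of (B.2) equals
$$\mathbb E_{P_\Delta}\Big[\varphi\;n^{-j/2}\sum_I\frac{(\Pi_Ph)(s_I)}{\prod_{i\in I}L_\Delta(s_i)}\Big].$$
The kernel in this sum has mean zero in each variable under $P_\Delta$. By Lemma A.1 and the bounds on $L_\Delta$, it differs from $\Pi_{P_\Delta}h$ by $\mathrm O(\delta)$ in $L^2(P_\Delta^{\otimes j})$. Now (A.2) gives (B.2).

In the Gaussian version, the heat equation shows that differentiation in a direction $A$ acts on the joint density as $\sum_i(\Sigma\nabla_i)^\top A(\Sigma\nabla_i)$. The left side of (B.2) therefore equals
$$\mathbb E_{P_\Delta}\Big[\varphi\;n^{-j/2}\sum_{I\in\{1,\dots,n\}^j}:\!\tilde h(s_I)\!:\Big].$$
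The colons denote the Wick product under $P_\Delta$. The path $\tilde h$ is $h$ evaluated at the vectors $(I+2\Sigma\Delta)^{-1}s_i$, so its parameters are within $\mathrm O(\delta)$ of those of $h$.

The tuples of distinct indices give exactly $U_{P_\Delta}(\tilde h)$. The other $\mathrm O(n^{j-1})$ tuples form a Wick polynomial of degree $2j$ whose coefficient array has squared Euclidean norm $\mathrm O(1/n)$. The covariance is bounded, so the Wick isometry [25, Chapter 3] bounds its second moment by $\mathrm O(1/n)$. This proves (B.2).

For (B.3), the $j$th derivative of $\theta(\Sigma_\Delta)$ in the directions $A_1,\dots,A_j$ is $j!\,\theta^{(j)}(\mathcal KA_1,\dots,\mathcal KA_j)$, with $\theta^{(j)}$ taken at $\Sigma_\Delta$. By multilinearity and the definition of $\mathcal K$,
$$\sqrt n\,\mathcal D_h\theta(\Sigma_\Delta)=j!\,\mathbb E_P\big[\Pi h\cdot\operatorname{Sym}h_j^\Delta\big],$$
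where $h_j^\Delta$ is the kernel (A.3) at $\Sigma_\Delta$. Since $\|h_j^\Delta-h_j\|_2=\mathrm O(\delta)$, the claim follows from (A.2). ∎

### B.2 Reduction to positive paths

Fix $\eta>0$. From now on constants may depend on $\eta$. Put $H=H_1+\dots+H_J$. We claim that there are $\mathrm O(1)$ real vectors $u_\ell$, matrices $A_\ell\succeq0$ and real numbers $c_{\ell j}$, all of norm $\mathrm O(1)$, such that
$$g_j:=\sum_\ell c_{\ell j}[u_\ell,A_\ell,u_\ell]_j,\qquad S:=\sum_{j\le J}U(g_j)\qquad\text{satisfy}\qquad\|S-H\|_2\le\eta. \tag{B.4}$$

The integrands in (A.3) are uniformly Lipschitz with values in $L^2$. We may therefore replace the integrals by Riemann sums with $\mathrm O(1)$ terms. The remaining steps are exact.

Reversing the path shows that $(u,u')\mapsto\operatorname{Sym}[u,B,u']_j$ is a symmetric bilinear map. Polarization reduces it to the case of real $u=u'$.

Next write $B=\sum_{a=1}^4\mathrm i^aB_a$, where the $B_a$ are real, positive semidefinite and bounded. The kernel $[u,\sum_ay_aB_a,u]_j$ is a polynomial of degree less than $J$ in $y\in\mathbb C^4$. By Lagrange interpolation, its value at $y_a=\mathrm i^a$ is a fixed linear combination of its values on $\{1,\dots,J\}^4$. Taking real parts proves (B.4).

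### B.3 The prior

For each $\ell$ and each $1\le\nu\le J-1$, draw independent vectors $\gamma_{\ell\nu}\sim\mathcal N(0,A_\ell/n)$. Given numbers $w_{\ell\nu}\in[1/2,3/2]$ for $0\le\nu\le J-1$, define $\Delta$ by
$$s^\top\Delta s=\delta\sum_\ell\Big\{w_{\ell0}(u_\ell^\top s)^2+\sum_{\nu=1}^{J-1}\Big[(u_\ell^\top s)^2+\sqrt{w_{\ell\nu}}\,(u_\ell^\top s)(\gamma_{\ell\nu}^\top s)+\frac\nu2(\gamma_{\ell\nu}^\top s)^2\Big]\Big\}.$$
Each square bracket is a uniformly positive definite form in $u_\ell^\top s$ and $\gamma_{\ell\nu}^\top s$. Hence $\Delta\succeq0$, and $\operatorname{tr}\Delta=\mathrm O(\delta)$ implies $|\gamma_{\ell\nu}|=\mathrm O(1)$.

Since $p\le n/\tau$, for a large constant $K$ the event
$$\mathcal E=\{\operatorname{tr}\Delta<K\delta\}$$
has probability at least $1-e^{-cn}$. Let $\chi$ be a smooth cutoff in $\operatorname{tr}\Delta/(K\delta)$, equal to one below $1$ and to zero above $2$.

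Choose velocities by
$$\dot w_{\ell0}=\frac{c_{\ell1}}{\sqrt n\,\delta},\qquad\sum_{\nu=1}^{J-1}\nu^{j-2}\,\dot w_{\ell\nu}=\frac{2c_{\ell j}}{\sqrt n\,\delta^j}\quad(2\le j\le J). \tag{B.5}$$
This Vandermonde system has a unique solution, and
$$|\dot w_{\ell\nu}|\le\frac{C}{\sqrt n\,\delta^J}\to0$$
by (B.1). Fix $Y>0$. For $|y|\le Y$, let $\mathbb E_y$ denote expectation under the prior with $w=1+y\dot w$.

**Lemma B.2 (Key identity).** *Let $\Psi$ be smooth near the set $\{\Delta\succeq0:\operatorname{tr}\Delta\le2K\delta\}$, with derivatives of orders $0,\dots,J+1$ bounded by $n^C$ on that set. Then*
$$\frac{\mathrm d}{\mathrm dy}\mathbb E_y[\chi\Psi]=\mathbb E_y\Big[\mathbf 1_{\mathcal E}\sum_{j=1}^{J+1}\mathcal D_{g_j}\Psi\Big]+\mathrm O(e^{-cn}). \tag{B.6}$$
*Here $g_1,\dots,g_J$ are the deterministic kernels in (B.4). On $\mathcal E$, the random kernel $g_{J+1}$ is a combination of $\mathrm O(1)$ real paths of length $J+1$ with coefficients $\mathrm O(\delta)$.*

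*Proof.* Put $\Phi=\chi\Psi$. Fix a pair $(\ell,\nu)$ with $\nu\ge1$ and drop the subscripts. The chain rule gives
$$\partial_w\Phi=\frac{\delta}{2\sqrt w}\,u^\top(\mathbf D\Phi)\gamma,\qquad\nabla_\gamma\Phi=\delta\,(\mathbf D\Phi)(\sqrt w\,u+\nu\gamma).$$
Define the row vectors $F_j=u^\top\mathbf D(A\mathbf D)^{j-1}\Phi$, which are functions of $\Delta$. Apply Gaussian integration by parts, using the second formula for each entry of $F_j$. This gives
$$\mathbb E[F_j\gamma]=\frac\delta n\Big(\sqrt w\,\mathbb E[F_{j+1}u]+\nu\,\mathbb E[F_{j+1}\gamma]\Big).$$
Iterate $J$ times, starting from $j=1$. Since $n^{1-j}F_ju'=\sqrt n\,\mathcal D_{[u,A,u']_j}\Phi$ for any vector $u'$, we obtain
$$\partial_w\mathbb E\Phi=\frac{\sqrt n}2\sum_{j=2}^J\delta^j\nu^{j-2}\,\mathbb E\,\mathcal D_{[u,A,u]_j}\Phi+\frac{\sqrt n}2\,\delta^{J+1}\nu^{J-1}\,\mathbb E\,\mathcal D_{[u,A,\,u+\nu\gamma/\sqrt w]_{J+1}}\Phi.$$
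For $\nu=0$ we have directly $\partial_w\mathbb E\Phi=\sqrt n\,\delta\,\mathbb E\,\mathcal D_{[u,A,u]_1}\Phi$.

Multiply by $\dot w_{\ell\nu}$ and sum. By (B.5), the terms of length $j\le J$ add up to $\mathcal D_{g_j}$. The terms of length $J+1$ have coefficients $\mathrm O(\sqrt n\,\delta^{J+1}|\dot w|)=\mathrm O(\delta)$.

Finally, $\Phi=\Psi$ near each point of $\mathcal E$. The complement of $\mathcal E$ contributes at most $n^Ce^{-cn}$. ∎

The derivative formulas in the proof of Lemma B.1 show that $\mathbb E_{P_\Delta}\varphi$ and $\theta(\Sigma_\Delta)$ satisfy the hypothesis of Lemma B.2.

### B.4 The motion of the target

First let $\theta$ be basic, and put $\bar\theta(y)=\mathbb E_y[\chi\,\theta(\Sigma_\Delta)]$. Then $\bar\theta(0)=\theta(\Sigma)+\mathrm O(\delta)$. By (B.3) and (B.6),
$$\sqrt n\,\bar\theta'(y)=\mathbb E[SH]+\mathrm o(1).$$
On $\mathcal E$, the gradient of $\theta(\Sigma_\Delta)$ in the vectors $\gamma_{\ell\nu}$ is $\mathrm O(\delta)$. Their covariances have norm $\mathrm O(1/n)$. The Gaussian Poincaré inequality thus gives
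$$\operatorname{Var}_y\big(\chi\,\theta(\Sigma_\Delta)\big)=\mathrm O(\delta^2/n).$$
Consequently, for a deterministic number $\bar\theta$,
$$\sqrt n\,\big(\theta(\Sigma_\Delta)-\bar\theta\big)=y\,\mathbb E[SH]+\mathrm o_{\mathbb P}(1)\qquad\text{uniformly in }|y|\le Y. \tag{B.7}$$
This computation did not use the closeness of $S$ to $H$. For a general target we may apply it to each $\theta_i$, with the same prior and the same $S$. Taylor's formula for $G$ then gives (B.7) for $\theta$.

### B.5 The coverage bound

Passing to a subsequence, assume that
$$\mathbb EH^2=V_1+\dots+V_J\to V_*,\qquad\mathbb ES^2\to I,\qquad\mathbb E[SH]\to\beta.$$
If $V_*=0$ there is nothing to prove. Otherwise (B.4) shows that $I,\beta>0$ for small $\eta$, and that $\beta^2/I\to V_*$ as $\eta\to0$.

Let $T$ be any estimator. Draw $y$ uniformly from $[-Y,Y]$, then $\Delta$ from the prior, and then the sample from $P_\Delta$. All expectations below are restricted to $\mathcal E$. Put
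$$Z=\frac{\sqrt I}\beta\big(\sqrt n\,(T-\bar\theta)-\beta y\big),\qquad W=\frac1{\sqrt I}\sum_{j\le J}U_{P_\Delta}(g_j).$$
By Lemmas A.1 and A.3, $W$ converges in law to $N$ and has bounded second moment.

Let $\psi$ be bounded, with a bounded continuous derivative. Differentiate $\mathbb E_y[\chi\,\mathbb E_{P_\Delta}\psi(Z)]$ in $y$. By (B.2) and (B.6), the change in the prior contributes $\sqrt I\,\mathbb E_y[\psi(Z)W]+\mathrm o(1)$. The explicit dependence of $Z$ on $y$ contributes $-\sqrt I\,\mathbb E_y\psi'(Z)+\mathrm o(1)$. Averaging over $y$ gives
$$\big|\mathbb E\psi'(Z)-\mathbb E[\psi(Z)W]\big|\le\frac{\|\psi\|_\infty}{Y\sqrt I}+\mathrm o(1). \tag{B.8}$$
The error is uniform when $\psi$ and $\psi'$ are uniformly bounded.

Fix $x>0$ and take
$$\psi'(z)=e^{(z^2-x^2)/2}\,\mathbf 1\{|z|<x\},\qquad\psi(0)=0,\qquad\Lambda(z)=\int_0^z\psi.$$
Approximating $\psi'$ from below by continuous functions shows that (B.8) still applies. The function $\Lambda$ is convex and Lipschitz. With $c_x=1-e^{-x^2/2}$, direct integration gives
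$$\psi'(z)-z\psi(z)+\Lambda(z)=\mathbf 1\{|z|<x\}-c_x. \tag{B.9}$$
By convexity, $\Lambda(Z)+\psi(Z)(W-Z)\le\Lambda(W)$. Hence
$$\mathbf 1\{|Z|<x\}\le c_x+\Lambda(W)+\psi'(Z)-\psi(Z)W.$$
Since $\mathbb E[\psi'(N)-N\psi(N)]=0$, identity (B.9) also gives $c_x+\mathbb E\Lambda(N)=\mathbb P(|N|<x)$. Therefore
$$\mathbb P(|Z|<x)\le\mathbb P(|N|<x)+C/Y+\mathrm o(1).$$

Take $x=t'\sqrt I/\beta$ with $t'>t$. On $\mathcal E$ the alternatives lie in $\mathcal B(P,\varepsilon_n)$, so (B.7) yields
$$\inf_{P'}\mathbb P_{P'}\big(\sqrt n\,|T-\theta(P')|\le t\big)\le\mathsf N(\beta^2/I,\,t')+C/Y+\mathrm o(1),$$
uniformly in $T$. Let $n\to\infty$, then $Y\to\infty$, and finally $\eta\to0$ and $t'\downarrow t$. This proves part (1) of Theorem 3.1 and its Gaussian version. ∎

## Appendix C. Proof of the upper bounds in Section 3

Let $Q$ be a polynomial of degree at most $n$ in a matrix variable. Define its U-statistic $\widehat Q$ by averaging each of its multilinear terms over tuples of the matrices $s_is_i^\top$ with distinct indices. For any matrix $\Sigma'$, multilinearity gives
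$$\widehat Q=Q(\Sigma')+\sum_{j\ge1}\frac1{(n)_j}\sum_IQ^{(j)}_{\Sigma'}\big(s_{i_1}s_{i_1}^\top-\Sigma',\dots,s_{i_j}s_{i_j}^\top-\Sigma'\big), \tag{C.1}$$
where the $Q^{(j)}_{\Sigma'}$ are the Taylor coefficients at $\Sigma'$.

### C.1 Proof of parts (2) and (3) of Theorem 3.1

For a basic functional, let $Q$ be its Taylor polynomial of degree $J$ at $\Sigma$. Take $P'\in\mathcal B(P,\varepsilon_n)$ and write $\Sigma'=\Sigma(P')=\Sigma+E$. Then
$$|Q(\Sigma')-\theta(\Sigma')|\le C\varepsilon_n^{J+1}=\mathrm o(n^{-1/2}),$$
and
$$Q^{(j)}_{\Sigma'}=\sum_{d=j}^J\binom dj\,\theta^{(d)}(\,\cdot\,,\dots,\cdot\,,E,\dots,E).$$
By (A.3), each term with $d>j$ gives $\mathrm O(\varepsilon_n)$ times a path mixture. Indeed, $E$ is absorbed into an edge matrix or an end vector. Thus (C.1) gives
$$\sqrt n\,\big(\widehat Q-\theta(\Sigma')\big)=\sum_{j\le J}U_{P'}(h_j)+\mathrm o_{\mathbb P}(1).$$
The delta method extends this to general targets. By Lemmas A.1 and A.3, the sum is asymptotically normal with variance $V_1+\dots+V_J+\mathrm o(1)$, uniformly in $P'$. Together with Appendix B and $\mathsf C_n^{\rm G}\ge\mathsf C_n$, this completes the proof. ∎

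### C.2 Proof of Theorem 3.3

By (3.2) and (A.5), every matrix in (A.3) satisfies $\rho(B_\omega)\le\varrho:=1-\tau/2$ for large $n$. Lemma A.2(1) and Minkowski's inequality give $V_j\le C\varrho^j$ for $j\le k$.

Apply (C.1) at $\Sigma$ to the polynomial $a^\top f_k(\cdot)b$ or $\operatorname{tr}f_k(\cdot)$. Its difference from the basic functional is a sum of at most $p$ functionals of type (a), with $f_k-f$ in place of $f$. By (3.1) and Lemma A.2(1), this difference contributes $\mathrm O(n^Ce^{-ck})=\mathrm o(1)$ in $L^2$ after scaling by $\sqrt n$. Also $n^j/(n)_j=1+\mathrm O(k^2/n)$ for $j\le k$. The delta method gives
$$\sqrt n\,(\widehat\theta-\theta)=\sum_{j\le k}H_j+\mathrm o_{\mathbb P}(1).$$
The terms with $j>J$ have total variance $\mathrm O(\varrho^J)$. Applying Lemma A.3 to the first $J$ terms and letting $J\to\infty$ proves the normal approximation.

By Lemma A.1, all laws in $\mathcal B(P,\varepsilon_n)$ satisfy the hypotheses with $\tau/2$ in place of $\tau$. Each $V_j$ varies by $\mathrm o(1)$ on this ball. By the geometric bound, so does $V$. Hence $\widehat\theta$ has coverage $\mathsf N(V,t)+\mathrm o(1)$ uniformly on the ball.

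Conversely, a slow sequence satisfies the condition in part (1) of Theorem 3.1 for every $J$. Letting $J\to\infty$ gives (3.3). ∎

## Appendix D. Proof of the results of Section 4

### D.1 Proof of Theorem 4.1

It suffices to work along subsequences on which $\sigma$ converges to a limit $\sigma_*$. For small $\eta>0$, let $\Omega$ consist of three closed discs:
$$\{|z|\le\sigma_*-2\eta\},\qquad\{|z-\sigma_*|\le\eta\},\qquad\text{and the disc with diameter }[\sigma_*+2\eta,\ C_2+1].$$
Assumption 2.2 then holds with a smaller $\tau$.

By (A.1), replacing $R_x$ with $R_0$ in (A.4) costs $\mathrm O(n^{-1/2})$ in $L^2$. Cauchy's formula gives $h_j=[v,R,v]_j+\mathrm O(n^{-1/2})$. Lemma A.2(2) then yields
$$V_1=\operatorname{Var}\alpha,\qquad V_j=2\langle\alpha,\mathcal T^{j-1}\alpha\rangle+\mathrm o(1)\quad(j\ge2). \tag{D.1}$$

*Part (1).* Let $v_i$ be the eigenvectors of $\Sigma$. For $B=\sum_ib_iv_iv_i^\top$, the expectation in (A.6) equals
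$$\sum_{i,i'}b_i\bar b_{i'}\big(\mathbb E[\zeta(s)(v_i^\top s)(v_{i'}^\top s)]\big)^2.$$
Hence $\rho(B)\le\rho(\sum_ib_i'v_iv_i^\top)$ whenever $|b_i|\le b_i'$ for all $i$. For $z\in\Gamma$ and $i>r$,
$$|z-\sigma_i|\ge\sigma-3\eta-\sigma_i\ge(1-3\eta/\tau)(\sigma-\sigma_i).$$
The first $r$ directions are negligible by (A.5). Therefore
$$\rho(R(z))\le(1-3\eta/\tau)^{-2}\rho+\mathrm o(1),$$
and Theorem 3.3 applies when $\eta$ is small. Its geometric bound allows us to sum (D.1) over $j$.

*Part (2).* The operator $\mathcal T$ is compact, with a symmetric nonnegative kernel. So it has a unit eigenfunction $\zeta\ge0$ with eigenvalue $\rho$. The identity $\zeta=\mathcal T\zeta/\rho$, Cauchy–Schwarz and (A.1) give $\|\zeta\|_4\le C$. By the Paley–Zygmund inequality, $\mathbb P(\zeta\ge1/2)\ge c$.

The assumption on $v^\top s$ now gives $\langle\alpha,\zeta\rangle\ge c'>0$ for large $n$. For every odd $j\ge3$,
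$$V_j\ge2\rho^{j-1}\langle\alpha,\zeta\rangle^2+\mathrm o(1)\ge2c'^2+\mathrm o(1).$$
Apply part (1) of Theorem 3.1 and let $J\to\infty$. ∎

### D.2 Proof of Corollary 4.2

Assumption 2.1 follows from Rosenthal's inequality.

First let $\xi=1$. Then $\operatorname{Var}(s^\top As)\le C\|A\|_F^2$. By duality, the matrix $M_\zeta=\mathbb E[\zeta(s)ss^\top]$ satisfies
$$\|M_\zeta-(\mathbb E\zeta)\Sigma\|_F\le C\|\zeta\|_2.$$
The operator with kernel $(s^\top Bs')(s^\top\tilde Bs')/n$ has bilinear form $\operatorname{tr}(M_\zeta BM_{\zeta'}\tilde B)/n$. Up to $\mathrm O(n^{-1/2})$ in norm, it is therefore $\operatorname{tr}(\Sigma B\Sigma\tilde B)/n$ times the projection onto constants.

A general $\xi$ tensors this operator with the rank-one kernel $\xi^2\xi'^2$, whose norm is $\kappa$. Thus
$$\rho(B)=\frac\kappa n\operatorname{tr}(\Sigma B\Sigma\bar B)+\mathrm o(1).$$
In particular $\rho=\rho_2+\mathrm o(1)$. For two paths of fixed length $j\ge2$, we similarly get
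$$\mathbb E[h\tilde h]=\kappa\,(u^\top\Sigma\tilde u)(u'^\top\Sigma\tilde u')\prod_{i<j}\frac\kappa n\operatorname{tr}(\Sigma B_i\Sigma\tilde B_i)+\mathrm o(1). \tag{D.2}$$
We now combine (D.2) with Lemma A.2(2). All formulas for $V_j$ below hold for $j\ge2$, up to $\mathrm o(1)$.

*The eigenvalue.* We obtain $V_j=2\kappa\sigma^2\rho_2^{j-1}$.

*The eigenvector.* Write $u^\top v=\theta_1/\sqrt{\theta_2}$, where $\theta_1=u^\top vv^\top b$ and $\theta_2=b^\top vv^\top b\ge\tau^2$ are of type (a). In their contour integrals we may replace the edge matrices by $R_0(z)$, as above. Taking residues and linearizing the quotient, the terms involving $b$ cancel. Up to symmetrization and an error $\mathrm O(n^{-1/2})$,
$$h_j=[Ru,R,v]_j+\tfrac12(u^\top v)\,\partial_z[v,R_0(z),v]_j\big|_{z=\sigma}.$$
The derivative replaces one edge matrix by $-R^2$. The two terms are asymptotically orthogonal because $v^\top\Sigma Ru=0$. Hence
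$$V_j=\kappa\sigma\,u^\top R\Sigma Ru\,\rho_2^{j-1}+\frac{\kappa\sigma^2(u^\top v)^2}2\Big[(j-1)\rho_4\rho_2^{j-2}+(j-1)(j-2)\rho_3^2\rho_2^{j-3}\Big].$$

*The precision matrix.* Here $h_j=(-1)^j[\Sigma^{-1}a,\Sigma^{-1},\Sigma^{-1}b]_j$, so
$$V_j=\kappa\big[(a^\top\Sigma^{-1}a)(b^\top\Sigma^{-1}b)+(a^\top\Sigma^{-1}b)^2\big](\kappa p/n)^{j-1}.$$
Take for $\Omega$ the disc with diameter $[\eta,2/\tau]$. On its boundary $|z-\sigma_i|\ge\sigma_i-\eta$, which gives $\rho(R(z))\le(1-\eta/\tau)^{-2}\kappa p/n+\mathrm o(1)$.

Suppose the relevant ratio, $\rho_2$ or $\kappa p/n$, stays below one. Then Theorem 3.3 applies in each case, and summing the series gives the stated formulas.

Suppose instead that its limit inferior is at least one. Then $\liminf_nV_j\ge c$ for all $j\ge2$, with $c$ independent of $j$. For the eigenvector this uses $u^\top R\Sigma Ru\ge c\,(1-(u^\top v)^2)$ and $\rho_4\ge c\rho_2$. Theorem 3.1 now shows that root-$n$ inference is impossible. ∎
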